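\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\SH}{\mathcal{C}_{\mathcal{SH}(\G)}}
\newcommand{\ged}{\mathrm{GED}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Tightness of the Schur-Horn Relaxation\\ for Graph Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The edit distance between two graphs can be bounded from below by minimizing an $\ell_1$ distance over the Schur-Horn orbitope of one of them. Candogan and Chandrasekaran proved that this bound is exact, with a unique minimizer, under two conditions on the eigenspaces of the graph and the number of edits per vertex. Their argument builds a dual certificate from a Neumann series and treats uniqueness separately. In this paper we prove the same theorem, with the same constants, by comparing each feasible point directly with the true solution. The proof uses one explicit matrix, the triangle inequality, and a classical trace inequality whose short proof is included. It also shows that the objective grows linearly away from its minimizer.
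\end{abstract}

\section{Introduction}

A standard way to compare two graphs is to count the changes needed to turn one into the other \cite{SF}. The resulting \emph{graph edit distance} is NP-hard to compute, so one often settles for bounds. Any sequence of edits gives an upper bound. Lower bounds must account for all matchings of the vertices at once, and they have been obtained from linear programming \cite{JH} and from comparisons of vertex neighborhoods \cite{Zeng}.

Candogan and Chandrasekaran \cite{CC} introduced a family of lower bounds based on convex graph invariants. Their main theorem gives conditions under which the bound based on the spectrum equals the edit distance. In this paper we give a short and elementary proof of that theorem.

\subsection{The Schur-Horn Relaxation}

Let $\G$ and $\G'$ be simple unweighted graphs on $n$ vertices, with adjacency matrices $A$ and $A'$ in the space $\Sym^n$ of real symmetric matrices. If each insertion or deletion of an edge has unit cost, then
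\begin{equation}\label{eq:ged}
\ged(\G,\G')=\min\left\{\tfrac12\norm{A'-\Pi A\Pi^T}_1 ~:~ \Pi \text{ a permutation matrix}\right\},
\end{equation}
where $\norm{\cdot}_1$ is the entrywise $\ell_1$ norm. Each matrix $\Pi A\Pi^T$ belongs to the \emph{Schur-Horn orbitope}
\[
\SH=\conv\{UAU^T ~:~ U \text{ an orthogonal matrix}\},
\]
a set with a tractable semidefinite description \cite{SSS}. The relaxation studied in \cite{CC} is
\begin{equation}\tag{$P$}\label{eq:P}
\begin{aligned}
\ged_{LB}(\G,\G';\SH)=\min_{X,E\in\Sym^n}~&\tfrac12\norm{E}_1\\
\text{s.t.}~~& X+E=A',\quad X\in\SH .
\end{aligned}
\end{equation}
It is called \emph{tight} if its optimal value is $\ged(\G,\G')$.

\subsection{Our Contributions}

In Section \ref{sec:results} we state the tightness theorem \cite[Theorem 3]{CC}, and in Section \ref{sec:proofs} we prove it from first principles. (References to \cite{CC} follow the arXiv version.) The proof in \cite{CC}, which is the only earlier one we know, rests on four lemmas. These describe the relative interiors of the normal cones of the orbitope, reduce optimality and uniqueness to the existence of a dual certificate by way of the KKT conditions and a transversality argument, split the certificate into two parts, and estimate one part through a Neumann series adapted from \cite{CJSC}. The series is needed because the certificate has to match the signs of the edits exactly.

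We show instead that a feasible direction has less than half of its $\ell_1$ mass on the edited entries. For this purpose it suffices to match a sign pattern to an accuracy better than $\frac12$, which a single explicit matrix does. Thus no operator is inverted and no duality theory is used. Optimality and uniqueness follow from the same inequality, and the only fact needed about the orbitope is the classical trace inequality.

The underlying principle is well known in sparse recovery. The criterion of half the $\ell_1$ mass appears as Logan's phenomenon in \cite{DS} and as the null space property in \cite{DH}. The work closest to our argument is that of Juditsky and Nemirovski \cite[Theorem 1 and Proposition 1]{JN}. For linear measurements, they show that exact recovery is equivalent to approximating sign patterns in the maximum norm with error below $\frac12$, and they deduce error bounds. Our contribution is to carry this principle over to the Schur-Horn orbitope and to observe that, after a rescaling, it yields precisely the theorem of \cite{CC}. The two summands of our explicit matrix are modeled on the reference matrix and on the first term of the series in \cite{CC}.

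\paragraph{Notation} For matrices, $\ip{M}{N}=\sum_{u,v}M_{uv}N_{uv}$, the largest absolute value of an entry is $\norm{M}_\infty$, and the spectral norm is $\norm{M}_2$. We write $\eig_1,\dots,\eig_m$ for the eigenspaces of $A$, from the largest eigenvalue to the smallest, and $P_1,\dots,P_m$ for the orthogonal projections onto them. A matrix $W\in\Sym^n$ is \emph{$d$-sparse} if no row has more than $d$ nonzero entries. Since an eigenvalue is at most the largest absolute row sum in magnitude, such a matrix satisfies
\begin{equation}\label{eq:sparse}
\norm{W}_2\le d\norm{W}_\infty .
\end{equation}

\section{Theoretical Guarantees for the Schur-Horn Relaxation}\label{sec:results}

In this section we state the theorem and a consequence of it whose hypothesis is easy to check. Both are proved in Section \ref{sec:proofs}.

\subsection{Main Result}

The theorem involves two parameters. One measures how much a sparse matrix changes when it is compressed to the eigenspaces of $\G$, and the other measures the entries of a combination of the projections.

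\begin{definition}\cite{CC}
For a positive integer $d$ and vectors $\alpha\in[0,1]^m$ and $\gamma\in\R^m$, set
\begin{align*}
\xi(\alpha,d,\G)&=\max\Big\{\Big\|W-\sum_{i=1}^m\alpha_iP_iWP_i\Big\|_\infty ~:~ W\in\Sym^n \text{ is $d$-sparse},~\norm{W}_\infty\le1\Big\},\\
\rho(\gamma,\G)&=\Big\|\sum_{i=1}^m\gamma_iP_i\Big\|_\infty .
\end{align*}
\end{definition}

The following statement is \cite[Theorem 3]{CC}, supplemented by the inequality \eqref{eq:growth}.

\begin{theorem}\label{thm:main}
Let $\G$ have $n$ vertices and $m$ distinct eigenvalues. Let $\G'$ arise from $\G$ by inserting and deleting edges, at most $d$ in total at each vertex, so that $A'=A+E^*$ with $E^*$ a $d$-sparse matrix. Assume that for some $\alpha\in[0,1]^m$ and $\gamma\in\R^m$ the numbers $\xi=\xi(\alpha,d,\G)$ and $\rho=\rho(\gamma,\G)$ satisfy:
\begin{enumerate}
\item $2\xi+\rho<1$,
\item $\dfrac{(\alpha_i+\alpha_{i+1})(1+\rho)\,d}{1-\xi}<\gamma_{i+1}-\gamma_i$ for $i=1,\dots,m-1$.
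\end{enumerate}
Then every $X\in\SH$ satisfies
\begin{equation}\label{eq:growth}
\norm{A'-X}_1\ \ge\ \norm{E^*}_1+\frac{1-2\xi-\rho}{1+\rho}\,\norm{X-A}_1 .
\end{equation}
In particular, $(A,E^*)$ is the unique optimal solution of \eqref{eq:P}, the edits in $E^*$ are optimal, and
\[
\ged_{LB}(\G,\G';\SH)=\ged(\G,\G')=\tfrac12\norm{E^*}_1 .
\]
\end{theorem}

\subsection{Consequences for Graphs with a Large Eigenspace}

For vertex-transitive graphs, \cite[Corollary 4]{CC} gives tightness when $d\le cn/\kappa$. Here $\kappa$ is the second-largest eigenvalue multiplicity and $c$ is an unspecified constant depending on $m$. For completeness we derive this as well, with an explicit constant.

\begin{corollary}\label{cor:main}
Let $\G'$ arise from $\G$ by at most $d$ edits at each vertex. Fix an index $\ell$ and put $\nu=\max_u\,(I-P_\ell)_{uu}$. If $8d\nu<1$, then \eqref{eq:P} is tight and $(A,E^*)$ is its unique optimal solution. In particular, this holds if $\G$ is vertex-transitive, $m\ge2$, and
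\[
d<\frac{n}{8(m-1)\kappa}.
\]
\end{corollary}

\section{Proofs of Results from Section \ref{sec:results}}\label{sec:proofs}

\subsection{A Trace Inequality}

We need one property of the orbitope: a linear functional whose eigenvalues are ordered like those of $A$ is maximized at $A$. This is a form of the trace inequality of von Neumann and Fan (see \cite{Fan}, and \cite[Section 2.1]{CC18} for the present setting). We include the standard proof below.

\begin{lemma}\label{lem:trace}
Suppose that $Q\in\Sym^n$ maps each $\eig_i$ into itself and that $\lambda_{\min}(Q|_{\eig_i})\ge\lambda_{\max}(Q|_{\eig_{i+1}})$ for all $i<m$. Then $\ip{Q}{X-A}\le0$ for every $X\in\SH$.
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:trace}}

By hypothesis there is an orthonormal basis in which $A=\mathrm{diag}(a_1,\dots,a_n)$ and $Q=\mathrm{diag}(q_1,\dots,q_n)$, with both sequences nonincreasing. We work in this basis. By linearity we may take $X=UAU^T$ with $U$ orthogonal. For each $k$, the weights $w_l=\sum_{j\le k}U_{jl}^2$ lie in $[0,1]$ and sum to $k$. Hence
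\[
\sum_{j\le k}X_{jj}=\sum_{l=1}^n w_la_l\le\sum_{j\le k}a_j,
\]
with equality when $k=n$. Summation by parts gives
\[
\ip{Q}{X-A}=\sum_{k=1}^{n-1}(q_k-q_{k+1})\sum_{j\le k}(X_{jj}-a_j)\le0 . \tag*{\qedsymbol}
\]

\subsubsection{Proof of Theorem \ref{thm:main}}

Fix $X\in\SH$ and put $H=X-A$. Let $S$ equal $\sign(H)$ on the support of $E^*$ and zero elsewhere. Then $S$ is symmetric and $d$-sparse with $\norm{S}_\infty\le1$, and $\ip{S}{H}$ is the $\ell_1$ mass of $H$ on the support of $E^*$. The triangle inequality on that support gives
\begin{equation}\label{eq:triangle}
\norm{A'-X}_1=\norm{E^*-H}_1\ \ge\ \norm{E^*}_1+\norm{H}_1-2\ip{S}{H}.
\end{equation}
To bound the last term, set $t=\frac{1-\xi}{1+\rho}$, which is positive by condition 1, and define
\[
Q=\sum_{i=1}^m\alpha_iP_iSP_i-t\sum_{i=1}^m\gamma_iP_i .
\]
This matrix maps each $\eig_i$ into itself. Since $\norm{S}_2\le d$ by \eqref{eq:sparse}, its eigenvalues on $\eig_i$ lie within $\alpha_id$ of $-t\gamma_i$. Condition 2 says exactly that
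\[
-t\gamma_i-\alpha_id\ >\ -t\gamma_{i+1}+\alpha_{i+1}d \qquad (i<m),
\]
so $\ip{Q}{H}\le0$ by Lemma \ref{lem:trace}. The definitions of $\xi$ and $\rho$ give $\norm{S-Q}_\infty\le\xi+t\rho$. Therefore
\begin{equation}\label{eq:mass}
\ip{S}{H}\ \le\ \ip{S-Q}{H}\ \le\ (\xi+t\rho)\norm{H}_1\ =\ \frac{\xi+\rho}{1+\rho}\,\norm{H}_1 .
\end{equation}
Substituting \eqref{eq:mass} into \eqref{eq:triangle} proves \eqref{eq:growth}.

By condition 1 the coefficient in \eqref{eq:growth} is positive, so $A$ is the unique minimizer of $\norm{A'-X}_1$ over $\SH$. As $\SH$ contains every $\Pi A\Pi^T$, the minimum in \eqref{eq:ged} is attained at $\Pi=I$. Both \eqref{eq:ged} and \eqref{eq:P} thus have the value $\frac12\norm{E^*}_1$. \qed

\begin{remark}
The minus sign in $Q$ is needed because the $\gamma_i$ increase with $i$ while the eigenvalues of $A$ decrease. The same sign should be attached to the reference matrix $\sum_i\gamma_iP_i$ in \cite{CC}, which leaves $\rho$ unchanged.
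\end{remark}

\subsubsection{Proof of Corollary \ref{cor:main}}

We verify the conditions of Theorem \ref{thm:main}, using incoherence estimates of the kind found in \cite{CC,HKZ}. Put $P=I-P_\ell$. Each column of $P$ has Euclidean norm at most $\sqrt\nu$, so
\begin{equation}\label{eq:incoh}
\norm{PMP}_\infty\le\nu\norm{M}_2\quad\text{for all } M\in\Sym^n,
\end{equation}
and in particular $\norm{P}_\infty\le\nu$.

As in \cite{CC}, take $\alpha_\ell=1$ and $\alpha_i=0$ for $i\ne\ell$. If $W$ is $d$-sparse and $\norm{W}_\infty\le1$, then each of the three terms on the right of
\[
W-P_\ell WP_\ell=PW+WP-PWP
\]
has entries at most $d\nu$ in magnitude. For the first two this follows from $\norm{P}_\infty\le\nu$, and for the third from \eqref{eq:sparse} and \eqref{eq:incoh}. Hence $\xi\le3d\nu<\frac38$.

Next take $\gamma_i=2d\sign(i-\ell)+\epsilon i$ with $\epsilon>0$, where $\sign(0)=0$. The matrix $M=\sum_i\sign(i-\ell)P_i$ satisfies $M=PMP$ and $\norm{M}_2\le1$. By \eqref{eq:incoh} we get $\rho\le2d\nu+\epsilon m$, which is less than $\frac14$ for small $\epsilon$. Condition 1 follows. Condition 2 holds because $\frac{1+\rho}{1-\xi}<2$ and $\gamma_{i+1}-\gamma_i=2d(\alpha_i+\alpha_{i+1})+\epsilon$.

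Finally, $P$ is a polynomial in $A$, so its diagonal is constant when $\G$ is vertex-transitive. Choosing $\eig_\ell$ of largest dimension then gives $\nu=(n-\dim\eig_\ell)/n\le(m-1)\kappa/n$. \qed

\section{Discussion}

In this paper we have derived the tightness of the Schur-Horn relaxation from the single estimate \eqref{eq:mass}. A comparison with \cite{CC} explains why the constants survive the simplification. The exact certificate constructed there is bounded off the edited entries by $\beta=\frac{\xi+\rho}{1-\xi}$, and it works when $\beta<1$. Our matrix approximates a sign pattern to within $\frac{\xi+\rho}{1+\rho}=\frac{\beta}{1+\beta}$, and it works when this number is below $\frac12$. The two requirements are equivalent, and the scale $t=\frac1{1+\beta}$ matches the one that relates exact and approximate certificates in \cite[Theorem 1]{JN}.

The proof of \eqref{eq:growth} does not use the values of the entries of $A$ or $E^*$, so the inequality holds for any symmetric matrix and any $d$-sparse perturbation satisfying the two conditions. The orbitope enters only through the inequality $\ip{Q}{X-A}\le0$. The same argument would therefore apply to another invariant convex set, given linear functionals that are maximized at $A$ and that approximate sparse sign patterns with error below $\frac12$. It would be interesting to know whether such functionals exist, for natural graph families, in the case of the stability number and maximum cut constraints of \cite{CC}.

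\end{document}
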